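# Constrained Robust Submodular Partitioning with Many Blocks: The Optimal Ratio 1 − 1/e against Slightly Relaxed Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest value under a monotone submodular function is as large as possible. Wang, Zhou, Lavania and Bilmes gave a $(1-1/e)/5$ bound for a matroid constraint. Even for a single block, no efficient algorithm beats $1-1/e$ unless NP = RP. We show that many blocks can reach this threshold simultaneously, against a slightly relaxed optimum. For fixed $\epsilon>0$ and sufficiently large $m$, a randomized polynomial-time algorithm gives every one of the $m$ blocks a $1-1/e-\epsilon$ fraction of the optimum for $\lceil(1+\epsilon)m\rceil$ blocks. The matroid and the item values are arbitrary. Each block may even have its own function and matroid, and is then compared with its own maximin share for $\lceil(1+\epsilon)m\rceil$ blocks. A second algorithm also allows $d$ knapsack constraints and needs only $m\ge\mathrm{poly}(d,1/\epsilon)$. It achieves the same ratio against the optimum for exactly $m$ blocks, up to $\mathrm{poly}(d,1/\epsilon)$ items per block. The constant $1-1/e$ is optimal for both benchmarks.

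## 1 Introduction

Splitting a data set into representative mini-batches and dividing goods fairly are both instances of robust submodular partitioning. In this problem we choose $m$ disjoint blocks and are judged by the worst one. Wang et al. [21] added a constraint on every block, such as class balance or acyclicity. They proved a bound of $(1-1/e)/5\approx0.126$ for a matroid and $\Omega(1/m)$ for a knapsack, and asked about blocks with different functions.

An algorithm for this problem can lose value in three ways. It must maximize a submodular function, which costs a factor $1-1/e$. It must keep the blocks disjoint while keeping each of them independent. It must also protect the worst block, although a few indivisible items may carry most of a block's value. We show that when there are many blocks, the last two losses can be replaced by a small relaxation of the benchmark. Write $\rho=1-1/e$.

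Our main result (Theorem 3) holds for items of arbitrary value. For fixed $\epsilon$ and $m\ge m_0(\epsilon)$, **every block** receives an independent set worth at least $\rho-\epsilon$ times the optimum for $\lceil(1+\epsilon)m\rceil$ blocks. Equivalently, if $m$ is large and $m$ blocks of value $\mu$ exist, we find at least $(1-\epsilon)m$ blocks of value $(\rho-\epsilon)\mu$. The theorem allows a different function and matroid for each block, with maximin shares as benchmarks. To our knowledge it is new even without constraints. The constant $m_0(\epsilon)$ comes from Ramsey's theorem and is very large.

Our second result (Theorem 2) has polynomial dependence on all parameters. Each block may have a matroid and $d$ knapsack constraints, and we need $m\ge c(d+1)^2/\epsilon^4$ for an absolute constant $c$. Every block receives $\rho-\epsilon$ times its share for exactly $m$ blocks, up to $O((d+1)^3/\epsilon^5)$ items. When single items have sufficiently small value, this is the optimal ratio against the unrelaxed optimum.

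Both algorithms use a rounding procedure, *Exchange Walk*, which serves most blocks, and a repair procedure, which serves the rest. For large items we also need a structural fact. Suitable optimal blocks can be recombined into *boxes*, in which every large item can be chosen freely from its own long list. This turns the assignment of large items from hypergraph matching into bipartite matching.

We do not determine the best ratio against the unrelaxed optimum on all instances. Section 3.1 explains why a large $m$ cannot help with that question.

## 2 Related Work

For identical functions and no constraints, Wei et al. [22] prove a $1/m$ bound for a greedy algorithm. Barman and Krishnamurthy [2] obtain $\rho/3$, Ghodsi et al. [15] obtain $1/3$, and Ben Uziahu and Feige [3] obtain $10/27$. These three results also hold for maximin shares. Boehmer [4] gives $2/5$ for identical functions. Chekuri, Kulkarni, Mehta and Vondrák [7] reach $\rho-\epsilon$ when all items are small. Their result, which has no constraints on the blocks, is the closest predecessor of Theorem 2.

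With constraints, the closest work is [21]. Cotter et al. [10] guarantee a constant ratio for a fraction of the blocks. Boehmer [4] bounds the integrality gap of the configuration LP by 5 under matroid constraints. The value of the best feasible subset of a set is an XOS function, so existence results for XOS shares also apply, such as the $5/16$ bound of Li and Sun [18]. These bounds use the unrelaxed optimum and are therefore formally incomparable with ours. Computing the share with extra blocks is the *ordinal* relaxation of Budish [5], studied for additive functions in [16].

Disjoint independent blocks form a common independent set of two matroids. For that constraint, Lee, Sviridenko and Vondrák [17] obtain $1/2-\epsilon$ for one submodular objective by cutting exchange paths into short pieces; see also [8]. Ganz Rozenman, Kulik, Schwartz and Singh [14] reach $\rho$ for one matroid by a random process of single swaps. Exchange Walk draws on both ideas: it follows short exchange paths, thinned so that each block sees a single swap. Our repair procedure resamples in the spirit of Moser and Tardos [20], but is analyzed by a direct count.

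## 3 Preliminaries and Formulation

Let $V$ be a ground set of $n$ items. Unless stated otherwise, submodular functions are monotone and normalized, and we write $g(v|S)=g(S+v)-g(S)$. Functions and matroids are given by value and independence oracles. The independent set polytope of a matroid $\mathcal M$ is $\mathcal P_{\mathcal M}$. The multilinear extension of $g$ is $G(x)=\mathbb E_{R\sim x}g(R)$, where $R$ contains each $v$ independently with probability $x(v)$. It satisfies $G(tx)\ge tG(x)$ for $t\in[0,1]$. Running times are in expectation.

We use four standard facts.

**(F1) Marginal weights.** Order a set $A$, and let $\omega(v)$ be the gain of $v$ over its predecessors. Then $\omega(A)=g(A)$, and $\omega(S)\le g(S)$ for all $S\subseteq A$.

**(F2) Capping [11].** For $u\in\mathbb R_{\ge0}^V$, the function $g^u(S)=\min_{T\subseteq S}\{g(T)+u(S\setminus T)\}$ is monotone, normalized and submodular. It satisfies $g^u\le g$ and $g^u(v|S)\le u(v)$. It can be evaluated in polynomial time by submodular minimization.

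**(F3) Continuous greedy [6].** Let $g\le1$, and let $Q\subseteq[0,1]^V$ be a nonempty polytope that admits efficient linear optimization. With high probability we can find $x\in Q$ such that $G(x)\ge\rho\,\mathbb Eg(O)-\epsilon$ for every random set $O$ whose marginal vector lies in $Q$. This is the usual analysis, which uses only the inequality $\sum_v\Pr[v\in O]\,\mathbb E_{R\sim y}g(v|R)\ge\mathbb Eg(O)-G(y)$.

**(F4) Swap rounding [9].** For $x\in\mathcal P_{\mathcal M}$, we can efficiently sample $I\in\mathcal M$ with marginals $x$, such that $\Pr[u,v\in I]\le x(u)x(v)$ for $u\ne v$, and $\mathbb Eg(I)\ge G(x)$ for every submodular $g$.

### 3.1 The Benchmarks and the Heterogeneous Case

Block $j\in[m]$ has a submodular function $f_j$ and a down-closed constraint $\mathcal C_j$. Let $\Pi(V,q,\mathcal C)$ be the set of $q$-tuples of disjoint members of $\mathcal C$. As in [21], items may remain unassigned. Define

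$$\mu_j(q)=\max_{\pi\in\Pi(V,q,\mathcal C_j)}\ \min_{O\in\pi}f_j(O),\qquad \mu_j^{-k}(q)=\max_{\pi\in\Pi(V,q,\mathcal C_j)}\ \min_{O\in\pi}\ \min_{|X|\le k}f_j(O\setminus X).$$

The value $\mu_j(m)$ is the maximin share of block $j$. In the homogeneous case all blocks have the same function and constraint, and $\mathrm{OPT}(m)=\mu_j(m)$ is the optimum studied in [21]. For different functions, our guarantees concern shares and not the heterogeneous max-min optimum. Note that $\mu_j^{-k}(m)\ge\mu_j(m)-k\max_vf_j(v)$.

Assuming many blocks is useful only together with some relaxation. Adding $m-2$ unconstrained items of huge value turns any two-block instance into an equivalent $m$-block instance. Our relaxations do not, however, remove the barrier at $\rho$.

**Lemma 1 (Tightness).** *Fix $\epsilon>0$, $k\ge0$ and $q\ge m$. Unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least $1/2$, even one feasible block of value $(\rho+\epsilon)\mu_j^{-k}(q)$. This holds in the homogeneous case with a partition matroid.*

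*Proof.* Take a maximum coverage instance with budget $r$ and optimum $z$. Form $t$ copies on disjoint universes, repeat every set $q$ times, and allow a block $r$ sets from each copy. Then $\mu_j^{-k}(q)\ge(t-k)z$. A block of the stated value covers at least $(\rho+\epsilon)(1-k/t)z$ points in some copy. For a large constant $t$, this contradicts Feige's $1-1/e$ hardness for maximum coverage [13]. ∎

Our algorithms guess a threshold $\tau_j$ for each block from the grid

$$\{f_j(v)(1+\epsilon)^i:\ f_j(v)>0,\ 0\le i\le\log_{1+\epsilon}n\}.\tag{1}$$

For every positive value $\mu$ of $f_j$, the grid has a point in $[\mu/(1+\epsilon),\mu]$. Given a threshold, we work with $\bar f_j=\min\{f_j/\tau_j,1\}$.

## 4 Exchange-Walk Based Algorithms

Call a random set $S$ **$(x,\zeta)$-faithful** if $\Pr[v\in S]\le x(v)$ for all $v$, and $\mathbb Eg(S)\ge(1-\zeta)G(x)$ for every submodular $g$.

**Theorem 1 (Exchange Walk).** *Let $x_j\in\mathcal P_{\mathcal M_j}$ satisfy $\sum_jx_j(v)\le1$ and $x_j(v)\le\gamma$ for all $j,v$. In time polynomial in $n$, $m$ and $1/\gamma$, we can sample disjoint sets $A_j\in\mathcal M_j$ such that each $A_j$ is $(x_j,3\sqrt\gamma)$-faithful.*

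Suppose we have disjoint independent sets $A_j$. We say that $j$ *owns* the items of $A_j$ and a terminal symbol $\bot_j$. An *exchange plan* consists of numbers $\pi_j(v,a)\ge0$, for $v\notin A_j$ and $a\in A_j+\bot_j$, such that

$$\sum_a\pi_j(v,a)=x_j(v),\qquad \mathrm{in}(a):=\sum_v\pi_j(v,a)\le1\quad(a\in A_j),\tag{2}$$

and $A_j-a+v\in\mathcal M_j$ whenever $\pi_j(v,a)>0$. Removing $\bot_j$ has no effect. For an unowned item $v$, put $\mathrm{in}(v)=0$.

> **Algorithm 1: Exchange Walk**
>
> Let $\eta=\sqrt{2\gamma}$, $N=2n$, and $A_j=\emptyset$ for all $j$. Repeat $\lceil N\ln(n/\gamma)\rceil$ times:
>
> 1. Compute an exchange plan.
> 2. Start a walk at item $v$ with probability $(1-(1-\eta)\mathrm{in}(v))/N$. With the remaining probability, skip this round.
> 3. From an item $v$, move to $a$ with probability $(1-\eta)\pi_j(v,a)$, where $j$ owns $a$ and $v\notin A_j$. With the remaining probability, or on reaching a terminal, stop. Call the walk $v_0,v_1,\dots$.
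> 4. Call position $i$ *final* if $v_i$ is unowned or no later position has the same owner.
> 5. Simultaneously for all final positions $i$ that have an owner $j$: remove $v_i$ from $A_j$, and if $i\ge1$ and position $i-1$ is final, add $v_{i-1}$ to $A_j$.

Each block undergoes at most one swap per round. Since the entries of $x_j$ are small, the walk rarely returns to a block, so almost all positions are final. Each block can then be compared with a chain that resamples items independently. The proofs for this section are in Appendix A.

Faithfulness also gives concentration, because it applies to truncations of $g$.

**Lemma 2 (Concentration).** *Let $S$ be $(x,\zeta)$-faithful. Let $g$ be submodular, with $G(x)\le1$ and $g(v)\le\delta$ on the support of $x$. Then $\mathbb E(G(x)-g(S))^+\le\zeta+\sqrt\delta$. If $g$ is additive, then also $\mathbb E(g(S)-G(x))^+\le\zeta+\sqrt\delta$.*

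Lemma 2 leaves a small fraction of the blocks unsatisfied, so we need a way to repair them. Fix a target $\alpha$. A **certified set** for block $j$ is a set $A\in\mathcal C_j$ with weights $\omega:A\to\mathbb R_{\ge0}$ such that $\alpha\le\omega(A)\le1$ and $\bar f_j(S)\ge\omega(S)$ for all $S\subseteq A$. A block becomes *served* when it receives a certified set. An item is *protected* while it has weight greater than $\theta$ in the certificate of a served block.

> **Algorithm 2: Repair**
>
> Start with disjoint certified sets for some blocks. For at most $T$ steps, while some block $j$ is unserved:
>
> 1. Call a sampler. It either fails, in which case we put $S=\emptyset$, or returns a certified set $S$ for $j$ that contains no protected item.
> 2. On success, remove the items of $S$ from all other blocks and serve $j$ with $S$.
> 3. *Evict* every block that has lost weight greater than $\epsilon$ since it was last served. An evicted block becomes empty and unserved.

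**Lemma 3 (Repair).** *Let $\epsilon\in(0,1)$, $B\ge1$ and $\theta=\epsilon^2/(256B)$, and let $T\le\epsilon m/(2B)$ be a positive integer. Suppose that at most $T/16$ blocks are initially unserved. Suppose also that, conditional on any history, the sampler succeeds with probability at least $1/2$ and satisfies*

$$\mathbb E\,\omega(S)\le B/m,\qquad\mathbb E\,\omega(S)^2\le2\theta B/m\tag{3}$$

*for every $\omega:V\to[0,\theta]$ with $\omega(V)\le1$. Then, with probability at least $3/4$, Algorithm 2 ends with disjoint feasible sets satisfying $\bar f_j(A_j)\ge\alpha-\epsilon$ for all $j$.*

Applying these tools to a capped version of each function gives our first guarantee for all blocks.

**Theorem 2 (Matroid and Knapsack Constraints, up to $k$ Items).** *There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1/2)$, and let each $\mathcal C_j$ be the intersection of a matroid and $d\ge0$ knapsack constraints. Suppose $m\ge c(d+1)^2/\epsilon^4$, and put $k=\lceil c(d+1)^3/\epsilon^5\rceil$. A randomized algorithm, polynomial in the input size and $1/\epsilon$, finds disjoint $A_j\in\mathcal C_j$ such that, with probability at least $1/2$,*

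$$f_j(A_j)\ge(\rho-\epsilon)\,\mu_j^{-k}(m)\qquad\text{for all }j\in[m].$$

**Corollary 1 (Small Items).** *In the setting of Theorem 2, if $f_j(v)\le\epsilon\mu_j(m)/k$ for all $j,v$, then the guarantee is at least $(\rho-2\epsilon)\mu_j(m)$ for every block.*

## 5 Box Based Algorithms

Theorem 2 says nothing when an optimal block owes its value to a few items. The next theorem has no such limitation.

**Theorem 3 (Matroid Constraints, Arbitrary Items).** *For every $\epsilon>0$ there are a constant $m_0$ and a randomized algorithm, polynomial for fixed $\epsilon$, with the following property. Given $m\ge m_0$ submodular functions $f_j$ and matroids $\mathcal M_j$, it finds disjoint $A_j\in\mathcal M_j$ such that, with probability at least $1/2$,*

$$f_j(A_j)\ge(\rho-\epsilon)\,\mu_j(\lceil(1+\epsilon)m\rceil)\qquad\text{for all }j\in[m].$$

**Corollary 2 (Homogeneous Case).** *Fix $\epsilon>0$ and $\Delta\ge1$, and consider one function and one matroid. The following are achievable in randomized polynomial time.*

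*(a) For sufficiently large $m$, at least $(1-\epsilon)m$ disjoint independent blocks, each of value at least $(\rho-\epsilon)\mathrm{OPT}(m)$.*

*(b) If $m_1$ is sufficiently large and $\mathrm{OPT}(m_1)\le\Delta\,\mathrm{OPT}(3m_1)$, a $(\rho-\epsilon)$-approximation to the unrelaxed $m$-block problem for all but $\epsilon m_1$ values of $m\in[m_1,2m_1)$.*

We prove Theorem 3 with ratio $\rho-9\epsilon$ and benchmark $\mu_j(q)$, where $q=\lceil(1+12\epsilon)m\rceil$ and $\epsilon\le1/100$. Rescaling $\epsilon$ gives the stated form. Set

$$B=4/\epsilon,\quad\theta=\epsilon^2/(256B),\quad\lambda=\theta\epsilon/32,\quad\beta=\lambda/800,\quad\bar r=\lceil1/(\beta\epsilon^2)\rceil.$$

We separate large items from small ones at one of $\bar r$ *scales*. Start with $K_1=1$. Given $K_r$, let $s_r=\lceil3K_r/(\beta\epsilon^3)\rceil$. Then choose an integer $K_{r+1}>K_r$ so large that $\delta_r=1/K_{r+1}$ satisfies

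$$4K_r\,s_r^{K_r+1}\sqrt{\delta_r}\le\beta\epsilon.\tag{4}$$

All these numbers depend only on $\epsilon$. We omit $r$ when the scale is fixed.

Give every item a *heavy* and a *light* copy. For sets $C$ of heavy copies and $S$ of light copies, the function $(C,S)\mapsto\bar f_j(C\cup S)$ is submodular. Let $h_j(C,S)$ be its capping (F2), with cap $1$ on heavy copies and $\delta$ on light copies. Write $H_j(C,x)=\mathbb E_{R\sim x}h_j(C,R)$.

A **box** for block $j$ consists of disjoint $s$-element sets $D_1,\dots,D_K$, called *slots*, and a vector $x\in\mathcal P_{\mathcal M_j}$ with entries at most $\delta$. A *transversal* takes one item from each slot. We require that **every** transversal $C$ satisfies

$$C\in\mathcal M_j\qquad\text{and}\qquad H_j(C,x)\ge\rho-5\epsilon.\tag{5}$$

The *load* of the box is $\ell=x+\frac1s\sum_k\mathbf 1_{D_k}$. A distribution over boxes is **admissible** if $\mathbb E\,\ell(v)\le(1-4\epsilon)/m$ for every $v$.

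To build a box, we mix large items from different optimal blocks. The following lemma shows that the matroid permits this for a suitable choice of blocks.

**Lemma 4 (Mixing Independent Sets).** *For all $K,L$ there is $N_0$ with the following property. Among any $N_0$ disjoint independent $K$-tuples $(c_{i1},\dots,c_{iK})$ of a matroid, there are $L$ tuples such that $\{c_{i_11},\dots,c_{i_KK}\}$ is independent whenever $i_1,\dots,i_K$ are distinct indices among them.*

**Lemma 5 (Finding Boxes).** *Let $m$ be sufficiently large. There is a polynomial-time procedure that, given $j$, $\tau_j$ and a scale, returns an admissible distribution or fails. If $\tau_j\le\mu_j(q)$, it fails on at most $\beta\bar r$ scales. Both statements hold with high probability.*

Given a transversal $C$ and an independent set $I$, we *merge* them by extending $C$ to a maximal independent subset of $C\cup I$.

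> **Algorithm 3: Box Partitioning**
>
> 1. For each $j$, let $\tau_j$ be the largest threshold in (1) for which Lemma 5 fails on at most $\beta\bar r$ scales. If there is none, give $j$ the empty set and ignore it from now on.
> 2. Choose a scale $r^*$ at which at most $\beta m$ of the remaining blocks lack a distribution. Every other remaining block independently draws a box at this scale. Call its vector $x_j$.
> 3. Independently place each item in a *reserve* $Z$ with probability $\epsilon$.
> 4. Call an item *usable* if it is outside $Z$ and lies in at most $(1-2\epsilon)s$ drawn slots. Match every slot that has at least $(1-2\epsilon)s$ usable items to a distinct usable item in it.
> 5. Obtain $x'_j$ from $x_j$ by zeroing all items that lie in a drawn slot or have $\sum_ix_i(v)>1$. Round the $x_j'$ to disjoint sets $I_j$ by Algorithm 1, with $\gamma=\delta$.
> 6. If all slots of $j$ are matched, giving a transversal $C_j$, and $h_j(C_j,I_j)\ge\rho-6\epsilon$, then serve $j$ with the merge of $C_j$ and $I_j$.
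> 7. Run Algorithm 2 with $T=\lfloor\lambda m\rfloor$. The sampler draws a fresh box and fills its slots from the reserve (Appendix B.4).

Condition (5) makes the choice of transversal irrelevant, so Step 4 is a bipartite matching problem. Condition (4) makes the items removed in Step 5 nearly worthless to the vectors $x_j$. Steps 2–6 therefore serve almost all blocks. The slack in the benchmark pays for the reserve, which lets Step 7 serve the others without taking a protected item. The proofs are in Appendix B.

## 6 Conclusions

With many blocks and a slightly relaxed benchmark, matroid constrained robust partitioning has the same approximation threshold as choosing one block. This remains true for maximin shares when each block has its own function and matroid. We leave open the best ratio against the unrelaxed optimum for general matroids, which includes the case of two blocks. It would also be useful to extend Theorem 3 to knapsack constraints and to reduce $m_0(\epsilon)$.

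## References

[1] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[2] S. Barman, S. K. Krishnamurthy. Approximation algorithms for maximin fair division. arXiv:1703.01851.

[3] G. Ben Uziahu, U. Feige. On fair allocation of indivisible goods to submodular agents. Preprint, 2023.

[4] K. Boehmer. Submodular max-min allocation under identical valuations. arXiv:2604.12417.

[5] E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *J. Political Economy*, 2011.

[6] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Computing*, 2011.

[7] C. Chekuri, P. Kulkarni, R. Mehta, J. Vondrák. Cycle cancellation for submodular fractional allocations and applications. arXiv:2511.21099.

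[8] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.

[9] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[10] A. Cotter, M. Milani Fard, S. You, M. Gupta, J. Bilmes. Constrained interacting submodular groupings. *ICML*, 2018.

[11] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[12] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Mathematics*, 1964.

[13] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[14] A. Ganz Rozenman, A. Kulik, R. Schwartz, M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071.

[15] M. Ghodsi, M. Hajiaghayi, M. Seddighin, S. Seddighin, H. Yami. Fair allocation of indivisible goods: improvement and generalization. arXiv:1704.00222.

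[16] H. Hosseini, A. Searns, E. Segal-Halevi. Ordinal maximin share approximation for goods. *JAIR*, 2022.

[17] J. Lee, M. Sviridenko, J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research*, 2010.

[18] B. Li, A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073.

[19] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[20] R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 2010.

[21] S. Wang, T. Zhou, C. Lavania, J. Bilmes. Constrained robust submodular partitioning. *NeurIPS*, 2021.

[22] K. Wei, R. Iyer, S. Wang, W. Bai, J. Bilmes. Mixed robust/average submodular partitioning. arXiv:1510.08865.

## A Proofs for Exchange-Walk Based Algorithms

### A.1 Proof of Theorem 1

If $\gamma\ge1/9$, empty sets suffice. Assume $\gamma<1/9$, so that $\eta<1/2$.

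**An exchange plan exists.** If $A_j+v$ is independent, put $\pi_j(v,\bot_j)=x_j(v)$. Join every other $v\notin A_j$ to the items of $A_j$ in its fundamental circuit. Any set $X$ of such items is spanned by its neighborhood $\Gamma(X)$, so
$$x_j(X)\le r_{\mathcal M_j}(X)\le|\Gamma(X)|.$$
By the fractional form of Hall's theorem, a flow satisfying (2) exists, and it can be computed by maximum flow.

**Feasibility is preserved.** Final positions have distinct owners and hold distinct items or terminals. Each block therefore undergoes at most one change, which is a deletion or an exchange allowed by the plan. An item is added to at most one block, and only if it is unowned or is removed from its owner in the same round.

**One round.** Condition on the current sets. The expected numbers $\nu(v)$ of visits to items satisfy
$$\nu(a)=\frac{1-(1-\eta)\mathrm{in}(a)}N+(1-\eta)\sum_v\nu(v)\pi_j(v,a),$$
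where $j$ owns $a$, and the sum is absent if $a$ is unowned. The transition matrix has row sums at most $1-\eta$, so this system has a unique solution. Substitution shows that $\nu\equiv1/N$.

From any position, the expected number of further attempted moves is at most $1/\eta$. Each attempt reaches a position owned by a given block with probability at most $\gamma$. Hence, whatever the past of the walk, a given block owns a later position with probability at most $\gamma/\eta=\eta/2$.

An item $a\in A_j$ is removed exactly when one of its visits is final, and at most one visit can be final. Thus
$$\frac{1-\eta}N\le\Pr[a\text{ is removed from }A_j]\le\frac1N.\tag{6}$$

For $v\notin A_j$, the expected number of moves from $v$ to a position owned by $j$ is $(1-\eta)x_j(v)/N$. Such a move inserts $v$ into $A_j$ unless a subsequent position is owned by $j$ or by the owner of $v$. This exception has conditional probability at most $\eta$. At most one move inserts $v$, so
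$$\frac{(1-\eta)^2x_j(v)}N\le\Pr[v\text{ is added to }A_j]\le\frac{(1-\eta)x_j(v)}N.\tag{7}$$

**Marginals.** Let $p_t$ be the probability that $v\in A_j$ after $t$ rounds. By (6) and (7),
$$p_{t+1}\le\Big(1-\frac{1-\eta}N\Big)p_t+\frac{1-\eta}N\,x_j(v).$$
Since $p_0=0$, induction gives $p_t\le x_j(v)$.

**Submodular values.** Put $z=(1-\eta)^2x_j$. Define a reference chain on subsets of $V$. In one step it adds $v$ with probability $z(v)/N$ or deletes $v$ with probability $1/N$, for a single item $v$, and otherwise does nothing. These probabilities sum to at most $2n/N=1$. Its transition operator is
$$(\Phi g)(A)=g(A)+\frac1N\sum_{v\notin A}z(v)\,g(v|A)-\frac1N\sum_{a\in A}g(a|A-a).$$

Let $g$ be monotone and submodular, but not necessarily normalized. Then so is $\Phi g$, because it is a convex combination of $g$ and the functions $A\mapsto g(A+v)$ and $A\mapsto g(A-v)$. Submodularity gives
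$$g(A-a+v)-g(A)\ge g(v|A)-g(a|A-a).$$
Let $A_j^t$ denote block $j$ after $t$ rounds. A round changes it by at most one insertion and one deletion, so (6) and (7) imply $\mathbb Eg(A_j^{t+1})\ge\mathbb E(\Phi g)(A_j^t)$. Applying this to $g,\Phi g,\Phi^2g,\dots$ yields
$$\mathbb Eg(A_j^t)\ge(\Phi^tg)(\emptyset).$$

Equivalently, a step of the reference chain selects $v$ with probability $(1+z(v))/N$ and resamples it, making it present with probability $z(v)/(1+z(v))$. After $\lceil N\ln(n/\gamma)\rceil$ steps, all items have been selected with probability at least $1-\gamma$. On that event they are present independently. For normalized $g$, the output therefore satisfies
$$\mathbb Eg(A_j)\ge(1-\gamma)\,G\Big(\frac z{1+z}\Big)\ge\frac{1-\gamma}{1+\gamma}(1-\eta)^2G(x_j).$$
The last coefficient is at least $(1-\eta)^2-2\gamma=1-2\eta\ge1-3\sqrt\gamma$. ∎

### A.2 Proof of Lemma 2

Let $R\sim x$. The Efron–Stein inequality and submodularity give
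$$\operatorname{Var}g(R)\le\mathbb E\sum_{v\in R}g(v|R-v)^2\le\delta\,\mathbb Eg(R)\le\delta.$$
Hence $\mathbb E\min\{g(R),G(x)\}\ge G(x)-\sqrt\delta$. The function $\min\{g,G(x)\}$ is submodular, so faithfulness gives
$$\mathbb E\min\{g(S),G(x)\}\ge G(x)-\sqrt\delta-\zeta.$$
This is the first claim. If $g$ is additive, then $\mathbb Eg(S)\le G(x)$, so the expected excess over $G(x)$ is at most the expected shortfall. ∎

### A.3 Proof of Lemma 3

The sets remain disjoint and feasible, and every served block has value at least $\alpha-\epsilon$ by its certificate. It suffices to show that the process stops in fewer than $T$ steps with probability at least $3/4$.

Consider one certificate, and condition on the history up to its creation. Let $\omega$ be its weight function, set to zero on its protected items and outside its set. The weight it loses is at most $\sum_t\omega(S_t)$, where $S_t$ ranges over the later samples. By (3), the conditional means of these terms sum to at most $TB/m\le\epsilon/2$. Subtracting these means gives a martingale whose final value has second moment at most $2\theta BT/m$. By Chebyshev's inequality, the certificate ends in eviction with probability at most $8\theta BT/(m\epsilon^2)$.

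There are at most $m+T\le2m$ certificates. The expected number of evictions is thus at most $16\theta BT/\epsilon^2=T/16$.

The number of successful steps is at most the number of initially unserved blocks plus the number of evictions, so its expectation is at most $T/8$. Each step succeeds with conditional probability at least $1/2$. The expected number of steps is therefore at most $T/4$, and Markov's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2

We prove the ratio $\rho-7\epsilon$ and then rescale $\epsilon$. Normalize all knapsack budgets to 1, and put
$$\sigma=\Big(\frac{\epsilon^2}{2^{11}(d+1)}\Big)^2,\qquad\delta=1/k.$$
For large enough $c$ we have $m\ge1/\sigma$ and $k\ge(d+1)/(\epsilon\sigma)$.

**Fractional solutions.** For a block $j$ and a threshold $\tau_j$, let $h_j$ be $\bar f_j$ capped at $\delta$ on every item, and let $H_j$ be its multilinear extension. Call an item *bulky* if its size exceeds $\sigma$ in some knapsack of $j$. Let $Q_j$ consist of the points of $\mathcal P_{\mathcal M_j}$ that satisfy the knapsack constraints, vanish on bulky items, and have entries at most $1/m$.

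Suppose $\tau_j\le\mu_j^{-k}(m)$, with witnesses $O_1,\dots,O_m$. Then $h_j(O_i)=1$. Indeed, in the minimum in (F2), either at most $k$ items are omitted and the first term is 1, or more are omitted and the second term exceeds 1. Each $O_i$ has at most $d/\sigma$ bulky items, and deleting them costs at most $d\delta/\sigma\le\epsilon$. The average of the indicator vectors of the resulting sets lies in $Q_j$. By (F3), we find $x\in Q_j$ with $H_j(x)\ge\rho-2\epsilon$.

Run this procedure for every threshold in (1), and estimate $H_j(x)$ to within $\epsilon/2$ by sampling. Keep the largest threshold whose estimate is at least $\rho-5\epsilon/2$, and put $x_j=(1-\epsilon)x$. With high probability,
$$\tau_j\ge\mu_j^{-k}(m)/(1+\epsilon)\qquad\text{and}\qquad H_j(x_j)\ge\rho-4\epsilon.$$
A block with no such threshold has benchmark zero and is ignored.

**Rounding.** Let $S$ be an $(x_j,3\sqrt\sigma)$-faithful independent set. By Lemma 2 and Markov's inequality, $h_j(S)<\rho-5\epsilon$ has probability at most $4\sqrt\sigma/\epsilon$. Since $x_j$ uses at most $1-\epsilon$ of each budget, the same bound holds for the violation of each knapsack. Thus, except with probability $4(d+1)\sqrt\sigma/\epsilon=\epsilon/512$, the marginal weights of $h_j$ certify $S$ for $\alpha=\rho-5\epsilon$.

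Apply Theorem 1 with $\gamma=1/m\le\sigma$, and keep the certified sets. Put $T=\lfloor\epsilon m/2\rfloor\ge\epsilon m/4$. By Markov's inequality, more than $T/16$ blocks are unserved with probability at most $1/8$.

**Repair.** Take $B=1$ and $\theta=\epsilon^2/256$. All certificate weights are at most $\delta\le\theta$, so no item is protected. The sampler applies (F4) to $x_j$ and succeeds if the result is certified as above. This happens with probability at least $1-\epsilon/512$. For $\omega$ as in (3), negative correlation gives
$$\mathbb E\omega(S)\le1/m,\qquad\mathbb E\omega(S)^2\le\theta/m+1/m^2\le2\theta/m.$$
Lemma 3 now gives $f_j(A_j)\ge(\rho-6\epsilon)\tau_j\ge(\rho-7\epsilon)\mu_j^{-k}(m)$ for all $j$. Making the total sampling error probability at most $1/8$, the algorithm fails with probability at most $1/8+1/8+1/4$. ∎

## B Proofs for Box Based Algorithms

Throughout, $m$ is sufficiently large in terms of $\epsilon$. We add $qK_{\bar r}$ dummy items that have no value and are unconstrained in every matroid. We may then assume that every benchmark block has at least $K_{\bar r}$ items. The dummies are discarded at the end.

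### B.1 Proof of Lemma 4

We may assume $L\ge2K-1$. View the tuples as rows. For each $t\le K$, color the rows $i_1<\dots<i_t$ by the collection of all sequences $(k_1,\dots,k_t)$ of distinct columns for which $\{c_{i_1k_1},\dots,c_{i_tk_t}\}$ is a circuit. The number of colors depends only on $K$. Applying Ramsey's theorem for $t=1,\dots,K$ gives $L$ rows on which the color depends only on $t$. Renumber these rows $1,\dots,L$.

Suppose a set as in the lemma is dependent. It contains a circuit, so there are distinct columns $k_1,\dots,k_t$ such that
$$X(\mathbf i)=\{c_{i_1k_1},\dots,c_{i_tk_t}\}$$
is a circuit for *every* increasing sequence $\mathbf i$ in $[L]$.

If $\mathbf i$ and $\mathbf i'$ differ in one entry, their circuits share $t-1$ items, and these items span both circuits. So the two circuits have the same closure. Every increasing sequence can be transformed into $(1,\dots,t)$ by such changes. Hence all the circuits have one common closure, of rank $t-1$.

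Row $K$ has at least $K-1$ rows on each side, so it can occur in any position of an increasing sequence. The common closure therefore contains $c_{Kk_1},\dots,c_{Kk_t}$. These $t$ items are independent, a contradiction. ∎

### B.2 Proof of Lemma 5

We omit the index $j$. Suppose $\tau\le\mu(q)$, and fix disjoint independent sets $O_1,\dots,O_q$ with $\bar f(O_i)=1$.

**Most scales are suitable.** Order each $O_i$ greedily. Its marginal weights $\omega_{i1}\ge\omega_{i2}\ge\cdots$ sum to 1, so $\omega_{ik}\le1/k$. At scale $r$, let $C_i=(c_{i1},\dots,c_{iK})$ be its first $K=K_r$ items, and let $S_i=O_i\setminus C_i$. By (F1) and the definition of capping,
$$h(C_i,S_i)\ge\sum_{k\le K_r}\omega_{ik}+\sum_{k>K_r}\min\{\omega_{ik},\delta_r\}\ge1-\sum_{K_r<k\le K_{r+1}}\omega_{ik}.$$

Call $r$ *suitable* if $h(C_i,S_i)\ge1-\epsilon$ for at least $(1-\epsilon)q$ indices $i$. At an unsuitable scale, positions $K_r+1,\dots,K_{r+1}$ carry total weight greater than $\epsilon^2q$. These ranges are disjoint, and the total weight is $q$. So at most $1/\epsilon^2\le\beta\bar r$ scales are unsuitable.

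**A cheap box exists for any prices.** Fix a suitable scale and prices $p\ge0$ with $p(V)=1$. We will find a box whose load satisfies
$$p\cdot\ell\le b:=(1+4\epsilon)/q.$$

We use the following theorem of Erdős [12]. For all $K,s,\epsilon$ and all sufficiently large $L$, every subset of $[L]^K$ of density at least $\epsilon$ contains a product of $K$ sets of size $s$. Fix such a constant $L\ge\max\{1/\delta,K^2/\epsilon\}$.

At most $q/(1+3\epsilon)\le(1-2\epsilon)q$ blocks have price greater than $(1+3\epsilon)/q$. Hence at least $\epsilon q$ indices satisfy both
$$h(C_i,S_i)\ge1-\epsilon\qquad\text{and}\qquad p(O_i)\le(1+3\epsilon)/q.$$
Classify these indices by rounding each of $p(c_{i1}),\dots,p(c_{iK})$ down to a multiple of $\epsilon/(Kq)$. There are at most $(2K/\epsilon+1)^K$ classes. For large $m$, some class is large enough for Lemma 4. Number the resulting rows $1,\dots,L$. Each of them satisfies
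$$p(S_i)\le b':=b-\sum_{k=1}^K\max_{i'\le L}p(c_{i'k}).$$

Let $Q$ be the polytope of pairs $(y,x)$, on heavy and light copies respectively, such that
$$0\le y\le\frac1L\sum_{i\le L}\mathbf 1_{C_i},\qquad x\in\mathcal P_{\mathcal M},\qquad x\le\delta\mathbf 1,\qquad p\cdot x\le b'.$$
For uniform $i\in[L]$, the marginal vector of $(C_i,S_i)$ lies in $Q$. By (F3), we find a point $(y,x)\in Q$ at which the multilinear extension of $h$ is at least $\rho-2\epsilon$. By monotonicity we may raise $y$ to its upper bound.

Now choose one uniform item from each column, independently, and call the result $C$. For any submodular $g$, normalized or not, independent sampling from a column $D$ at rate $1/L$ has expected value at most
$$g(\emptyset)+\frac1L\sum_{v\in D}g(v|\emptyset).$$
This is exactly the expected value of one uniform item of $D$. Applying this inequality to one column at a time, conditional on all other choices, gives $\mathbb E\,H(C,x)\ge\rho-2\epsilon$.

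The chosen rows are distinct with probability at least $1-K^2/L\ge1-\epsilon$, and then $C$ is independent by Lemma 4. Thus $H(C,x)\mathbf 1[C\in\mathcal M]$ lies in $[0,1]$ and has mean at least $\rho-3\epsilon$. It is therefore at least $\rho-4\epsilon$ with probability at least $\epsilon$. Erdős's theorem gives an $s$-element subset $D_k$ of each column such that all transversals are independent and have $H(C,x)\ge\rho-4\epsilon$. These slots and $x$ form a box. Its price is at most $b$ by the definition of $b'$.

**Finding the box.** The polytope $Q$ depends on the unknown sets $O_i$ only through the array $(c_{ik})$. Enumerate all $L\times K$ arrays of distinct items with $b'\ge0$, run (F3) for each, and try all choices of slots. Accept a candidate if all its transversals are independent and their values $H(C,x)$, estimated to within $\epsilon/2$, are at least $\rho-9\epsilon/2$. This takes polynomial time. With high probability, every accepted candidate is a box of price at most $b$, whatever the threshold and scale. In the situation above, some candidate is accepted.

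**From prices to loads.** We use multiplicative weights [1]. Generate $t=\lceil q\ln n/\epsilon^2\rceil$ boxes in sequence, and report failure if any search fails. After loads $\ell_1,\dots,\ell_i$, use prices proportional to $\exp(\epsilon\sum_{a\le i}\ell_a(v))$. Loads lie in $[0,1]$, so each new box multiplies the sum of these exponentials by at most
$$1+(e^\epsilon-1)b\le\exp(\epsilon(1+\epsilon)b).$$
The sum starts at $n$. Hence, for every $v$,
$$\frac1t\sum_{a\le t}\ell_a(v)\le(1+\epsilon)b+\frac{\ln n}{\epsilon t}\le\frac{1+7\epsilon}q\le\frac{1-4\epsilon}m.$$
The uniform distribution over the $t$ boxes is admissible. ∎

### B.3 Proof of Theorem 3: Serving Almost All Blocks

Assume that all calls to Lemma 5 behave as stated, which fails with probability at most $1/16$. Then $\tau_j\ge\mu_j(q)/(1+\epsilon)$, and every ignored block has $\mu_j(q)=0$. The scale $r^*$ exists by averaging. In this subsection, $K,s,\delta$ refer to $r^*$.

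**Merging.** The following observation holds at every scale. Suppose $C$ is a transversal, $I$ is independent, and $h_j(C,I)\ge\rho-6\epsilon$. Write their merge as $C\cup I'$ with $I'\subseteq I\setminus C$. It has at least $|I|$ items, so $|I\setminus I'|\le K$. By (4),
$$h_j(C,I')\ge\rho-6\epsilon-K\delta\ge\rho-7\epsilon=:\alpha.$$
By (F1) and (F2), the marginal weights of $h_j$ on $(C,I')$ certify the merge. Items of $I'$ have weight at most $\delta\le\theta$, so only items of $C$ can be protected.

**Slots.** In Step 4, each slot to be matched has at least $(1-2\epsilon)s$ usable items, and each usable item lies in at most $(1-2\epsilon)s$ slots. Hall's theorem gives the required matching.

Fix a block that draws a box, and condition on its box. The number of other blocks whose slots contain a given item is a sum of independent indicators, with mean at most $(1-4\epsilon)s$. Since $s\ge1/\epsilon$, Chebyshev's inequality shows that the item lies in more than $(1-2\epsilon)s$ slots with probability at most $1/(\epsilon^2s)$. By Markov's inequality, a given slot has more than $\epsilon s/2$ such items with probability at most $2/(\epsilon^3s)$.

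Call a slot $D$ *balanced* if $\epsilon s/2\le|D\cap Z|\le3\epsilon s/2$. By Chebyshev's inequality, it is unbalanced with probability at most $4/(\epsilon s)$. If neither bad event occurs, the slot has at least $(1-2\epsilon)s$ usable items. Thus some slot of the block is unmatched with probability at most
$$K\Big(\frac2{\epsilon^3s}+\frac4{\epsilon s}\Big)\le\frac{3K}{\epsilon^3s}\le\beta.\tag{8}$$

**Light items.** Number the transversals of each box from $1$ to $s^K$. Fix one number, and let $C$ be the corresponding transversal of block $j$. Conditional on the box of $j$, put $g(S)=h_j(C,S)-h_j(C,\emptyset)$. Order $V$, and define
$$w(v)=\mathbb E_{R\sim x_j}\,g\big(v\,\big|\,\{u\in R:u<v\}\big).$$
Then $0\le w(v)\le\delta$ and $\sum_vx_j(v)w(v)=G(x_j)\le1$. By (F1), zeroing a set $X$ of coordinates lowers $G(x_j)$ by at most $\sum_{v\in X}x_j(v)w(v)$. Step 5 zeroes two kinds of coordinates.

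- *Items with $\sum_ix_i(v)>1$.* The contribution of the other blocks has mean at most $1-4\epsilon$ and variance at most $\delta$, and $x_j(v)\le\delta\le\epsilon$. Conditional on the box of $j$, the event has probability at most $\delta/\epsilon^2$. The expected loss is at most $\delta/\epsilon^2$.
- *Items in drawn slots.* The slots of $j$ have $x_j$-mass at most $Ks$. The other slots contain at most $Ksm$ items and are independent of $x_j$. Averaging also over the box of $j$, admissibility bounds their expected $x_j$-mass by $Ks$. The expected loss is at most $2Ks\delta$.

Conditional on all boxes, $I_j$ is $(x_j',3\sqrt\delta)$-faithful. Lemma 2 now gives
$$\mathbb E\big(H_j(C,x_j)-h_j(C,I_j)\big)^+\le\delta/\epsilon^2+2Ks\delta+4\sqrt\delta\le4Ks\sqrt\delta.$$
Apply Markov's inequality and a union bound over the $s^K$ transversals. By (4) and (5), with probability at least $1-\beta$, *every* transversal satisfies $h_j(C,I_j)\ge\rho-6\epsilon$. This includes the one chosen by the matching.

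**Conclusion.** The sets served in Step 6 are disjoint, since the transversals come from a matching and the disjoint sets $I_j$ avoid all slots. No item of $Z$ is protected at this point. The expected number of unserved blocks is at most $3\beta m$. Since $T\ge\lambda m/2$, more than $T/16$ blocks are unserved with probability at most $96\beta/\lambda\le1/8$.

### B.4 Proof of Theorem 3: Serving the Remaining Blocks

Before drawing $Z$, fix for each block that is not ignored one admissible distribution from Step 1, at any scale. Below, $K,s,\delta$ refer to the scale of the block under discussion.

**The reserve works for every block.** Let $\varphi_j(Z)$ be the probability that a box from the distribution of $j$ has an unbalanced slot. As in (8), $\mathbb E\varphi_j(Z)\le\beta\le1/16$. Changing whether $v\in Z$ changes $\varphi_j$ by at most $a_v$, the probability that $v$ lies in a slot. Admissibility gives $a_v\le s/m$, and $\sum_va_v=Ks$, so $\sum_va_v^2\le Ks^2/m$.

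The bounded differences inequality [19] bounds the probability of an upward deviation $t$ by $\exp(-2t^2/\sum_va_v^2)$. Therefore
$$\Pr[\varphi_j(Z)>1/8]\le\exp\big(-m/(128Ks^2)\big).$$
For large $m$, with probability at least $15/16$, all blocks have $\varphi_j(Z)\le1/8$. Fix an outcome of Steps 2–6 with this property and with at most $T/16$ unserved blocks.

**The sampler.** Let $W$ be the set of currently protected items. A certificate protects at most $1/\theta$ items, and only certificates created during the repair can protect items of $Z$. Hence
$$|W|\le m/\theta,\qquad|W\cap Z|\le\lambda m/\theta.\tag{9}$$

For an unserved block $j$, draw a fresh box and put $D'_k=(D_k\cap Z)\setminus W$. Fail if some $|D'_k|<\epsilon s/4$. Otherwise, form $C$ by choosing a uniform item from each $D'_k$, and draw $I$ from $x$ by (F4), all independently. If $h_j(C,I\setminus W)\ge\rho-6\epsilon$, return the merge of $C$ and $I\setminus W$. Otherwise fail. A returned set avoids $W$, and it is certified as shown in B.3.

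**Success probability.** There are three ways to fail.

1. Some slot is unbalanced. This has probability at most $1/8$.
2. The slots contain more than $\epsilon s/4$ items of $W\cap Z$. By (9) and admissibility, the expected number of such items is at most $s\lambda/\theta$. The probability is therefore at most $4\lambda/(\theta\epsilon)=1/8$.
3. The value test fails. For any box and transversal, Lemma 2 gives $\mathbb E(H_j(C,x)-h_j(C,I))^+\le\sqrt\delta$. By (9) and admissibility, $\mathbb E|I\cap W|\le1/\theta$, so deleting $W$ costs at most $\delta/\theta$ in expectation. By (4) and (5), the test fails with probability at most $(\sqrt\delta+\delta/\theta)/\epsilon\le1/8$.

The sampler thus succeeds with probability at least $5/8$.

**Condition (3).** Fix $\omega:V\to[0,\theta]$ with $\omega(V)\le1$. Put $Y=\omega(C)+\omega(I)$, with $Y=0$ if the sampler stops before drawing these sets. Then $\omega(S)\le Y$.

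Given the box, each slot item is chosen with probability at most $4/(\epsilon s)=B/s$. The conditional mean $y$ of $Y$ therefore satisfies
$$y\le B\,\omega\cdot\ell\le B(1/s+\delta)\le\theta,$$
where the last step uses the choice of $s$ and (4). Independence of the slot choices and negative correlation in $I$ bound the conditional variance by $\theta y$. So $\mathbb E[Y^2\mid\text{box}]\le2\theta y$. Admissibility gives $\mathbb Ey\le B/m$, and (3) follows.

**Conclusion.** We have $T\le\lambda m\le\epsilon m/(2B)$, so Lemma 3 applies. With probability at least $3/4$, every block that was not ignored ends with
$$f_j(A_j)\ge(\rho-8\epsilon)\tau_j\ge(\rho-9\epsilon)\mu_j(q).$$
The total failure probability is at most $1/16+1/8+1/16+1/4=1/2$. Every step takes polynomial time for fixed $\epsilon$. ∎

### B.5 Proof of Corollary 2

(a) Apply Theorem 3 to $m'=\lfloor m/(1+\epsilon)\rfloor$ blocks. We have $\lceil(1+\epsilon)m'\rceil\le m$, and $m'\ge(1-\epsilon)m$ for large $m$.

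(b) We may assume $\mathrm{OPT}(m_1)>0$. Apply Theorem 3 with a parameter $\epsilon'\le\min\{\epsilon,1\}/2$, and put $D=\lceil2\epsilon'm_1\rceil\le m_1$. For $m\in[m_1,2m_1)$, the guarantee is at least $(\rho-\epsilon/2)\mathrm{OPT}(m+D)$. Since $\mathrm{OPT}$ is non-increasing, telescoping gives
$$\sum_{m=m_1}^{2m_1-1}\ln\frac{\mathrm{OPT}(m)}{\mathrm{OPT}(m+D)}\le D\ln\Delta.$$
At most $2D\ln\Delta/\epsilon$ of these nonnegative terms exceed $\epsilon/2$. This number is at most $\epsilon m_1$ when $\epsilon'$ is small enough and $m_1$ is large enough. For every other $m$ we have $\mathrm{OPT}(m+D)\ge(1-\epsilon/2)\mathrm{OPT}(m)$, which gives the ratio $\rho-\epsilon$. ∎
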